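# The Price of Universality in Channel Coding for Nonparametric Classes

Claude

*Autonomous unpublished manuscript*

***Abstract*—** A universal channel code must work on every memoryless channel in a given family whose mutual information under the uniform input is at least $C>0$. We study the loss $\Delta_n=nC-\log M_n$ of the largest such code, at blocklength $n$ and fixed average error probability $\epsilon<1/2$. Let the input alphabet have between $n^{2/3}$ and $e^{\sqrt n}$ letters. Let each letter have an arbitrary output density from a convex class that is bounded above and away from zero and has capacity greater than $C$. We prove that $\Delta_n$ has the exact order $\min_m\{\sqrt{nm}+nR_m/m\}$, where $R_m$ is the minimax source coding redundancy of the class. For all channels from such an input alphabet to a fixed finite output alphabet, with $C$ below the logarithm of its size and $\epsilon$ small, we find the constant in $\Delta_n\sim B(n^2\log n)^{1/3}$. For Hölder classes of channels on tori, bounded away from zero and of sufficiently large radius, we find the exact order under both average and maximal error. The two orders differ exactly when the input smoothness is less than half the input dimension.

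## I. Introduction

In data compression, the cost of not knowing the source is its minimax expected redundancy $R_n$. For a regular model with $d$ parameters this is $\frac d2\log n$ to first order [19], [5]. For densities of smoothness $s$ on $[0,1]$, Yu [22] obtained a lower bound of order $n^{1/(2s+1)}$ from the mutual information of a hypercube prior. Her proof showed that one principle, the equality of redundancy and capacity, accounts for both cases.

Channel coding also has a universal theorem. On fixed finite alphabets, a single code is reliable on every channel whose mutual information exceeds its rate [9], [6]. Learning the channel costs $O(\log n)$, which is small beside the $\sqrt n$ lost even on a known channel. For nonparametric families the redundancy can exceed $\sqrt n$, and one might expect it to give the loss. However, the encoder chooses which part of the channel the decoder must learn. A codeword that uses few input letters leaves little to learn, at the risk that those letters are worse than average.

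This paper determines the outcome of that tradeoff. The main result (Theorem 1) concerns input alphabets of size between $n^{2/3}$ and $e^{\sqrt n}$. The output densities range over any convex class that is bounded above and away from zero and has capacity above the target rate. The loss is then

$$\Delta_n\asymp\min_{1\le m\le n}\Big\{\sqrt{nm}+\frac nmR_m\Big\}.$$

Thus the blocklength needed for a gap of order $\delta$ is the *product* of two familiar blocklengths: the $\delta^{-2}$ needed on a known channel, and the length at which universal compression has redundancy $\delta$ per letter. For Lipschitz densities, redundancy $n^{1/3}$ becomes a loss of $n^{5/7}$.

Theorem 2 gives the exact constant for finite output alphabets and small error probability, with no lower bound on the transition probabilities. Theorem 3 treats Hölder channels on tori, bounded away from zero and of sufficiently large radius. It shows when the nonparametric redundancy rate is the true loss and when codes can beat it.

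## II. A Review

Logarithms are natural, and densities are taken with respect to a probability measure on a standard Borel output space. The positive constants $K,c$ may change from line to line. They may depend on the class, on $C$ and on $\epsilon$, but not on $n$, the size of the input alphabet or the channel. Throughout, $n$ is large, $\Phi$ is the standard normal distribution function, and $z_\epsilon=\Phi^{-1}(1-\epsilon)$.

The minimax redundancy of a class $\mathcal F$ of densities is

$$R_m=\min_q\sup_{f\in\mathcal F}D(f^m\|q).$$

If $F$ has prior $\pi$ and $Y_1,Y_2,\dots$ are i.i.d. from $F$, write $I_m(\pi)=I(F;Y^m)$. The redundancy–capacity theorem [14], [11] states that $R_m=\sup_\pi I_m(\pi)$, where finitely supported priors suffice. In particular, $R_1$ is the capacity of $\mathcal F$, and $R_m\uparrow\infty$ when $\mathcal F$ is infinite. The quantity $I_m(\pi)$ is concave in $\pi$, and is nondecreasing and concave in $m$. Hence

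$$I_l(\pi)\ge\min(1,l/m)\,I_m(\pi).\tag{1}$$

For a Hölder ball of densities of smoothness $t$ in dimension $b$, bounded away from zero, $R_m\asymp m^{b/(2t+b)}$ [22], [21].

A channel $W$ assigns an output density $W_x$ to each input $x$, and the product density $W_{x^n}$ to each input word. For an input law $P$, let $PW$ be the output density. For any density $g$ for which the terms are finite, the mutual information is

$$I(P,W)=\int D(W_x\|g)\,dP(x)-D(PW\|g).\tag{2}$$

Let $U$ be the uniform input law, and put $I(W)=I(U,W)$.

Fix a family of channels, $C>0$ and $0<\epsilon<1/2$. Let $M_n$ be the largest size of a deterministic code of length $n$, without feedback, whose average error probability is at most $\epsilon$ on every channel in the family with $I(W)\ge C$. Neither the encoder nor the decoder may depend on $W$. The *loss* is

$$\Delta_n=nC-\log M_n.$$

Replacing average error by maximal error over the messages defines $\Delta_n^*\ge\Delta_n$.

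This is a compound channel problem. For fixed finite alphabets, its capacity was found by Blackwell, Breiman and Thomasian [4], and Polyanskiy [17] studied the second-order term. That term is of order $\sqrt n$, as for a known channel [18]. Kesten [15] showed that the capacity formula can fail for infinite output alphabets.

Decoding by means of a universal source code goes back to Ziv [23]. Feder and Lapidoth [8] constructed universal decoders for separable families; see [7] for a recent treatment of families of subexponential size. Hayashi [12] used Bayes mixtures to attain second-order rates for exponential families of channels. We know of no earlier matching bounds in the situation studied here, where ignorance of the channel produces the leading term of the loss.

## III. Codes from Redundancy, and a Converse

Fix an input word $x^n$ with empirical law $P$, and a density $q$ on output words. For a permutation $\omega$ of the coordinates, let $W^\omega$ and $q^\omega$ be the images of $W_{x^n}$ and $q$. Let $\bar W$ and $\bar q$ be their averages over $\omega$. Define

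$$A_\omega=\{q^\omega>e^\gamma\bar q\},\qquad S=\sum_{i=1}^n\log\frac{W_{x_i}(Y_i)}{PW(Y_i)}.$$

By Markov's inequality, each output word lies in $A_\omega$ for at most a fraction $e^{-\gamma}$ of the permutations. Moreover,

$$\log\frac q{\bar q}=S-\log\frac{W_{x^n}}q-\log\frac{\bar q}{(PW)^n}.\tag{3}$$

We shall use the elementary bounds

$$E_p[\log(p'/p)]_+\le1,\qquad E_p[\log(p/p')]_+\le D(p\|p')+1.\tag{4}$$

The first lemma controls the last term of (3). Sharper estimates for permutation mixtures are given in [10].

*Lemma 1:* If $n^{-1}\sum_i\chi^2(W_{x_i}\|PW)\le\chi$, then under $W_{x^n}$

$$E\big[\log(\bar q/(PW)^n)\big]_+\le2+\chi(1+\log n).$$

*Proof:* The integrand is symmetric, so the expectation may be taken under $\bar W$. By (4) it is at most $2+D(\bar W\|(PW)^n)$.

Given the first $n-r$ entries of a random permutation, the density of the next output is the average of the remaining $r$ densities. These are a sample without replacement, so the expected $\chi^2$ divergence of their average from $PW$ is at most $\chi/r$. The chain rule and convexity give $D(\bar W\|(PW)^n)\le\sum_{r\le n}\chi/r$. □

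*Lemma 2:* Consider a family of channels with densities in $[1/L,L]$, all satisfying $D(W_{x^n}\|q)\le\rho$. For every $\gamma$ and $T>0$, there is a code with at least $e^{\gamma-T}/8$ messages whose maximal error on each $W$ in the family is at most

$$W_{x^n}\{S\le\gamma+T\}+(2\rho+K\log n)/T.$$

*Proof:* Put $M=\lceil e^{\gamma-T}/8\rceil$. We may assume $M\ge2$, so that $M\le e^{\gamma-T}/4$. Draw $2M$ independent uniform permutations $\omega_j$, and let $B_j=\bigcup_{i\ne j}A_{\omega_i}$. Then $Eq^{\omega_j}(B_j)\le e^{-T}/2$. In some realization, at least $M$ indices therefore satisfy $q^{\omega_j}(B_j)\le e^{-T}$.

For these indices use the permuted copies of $x^n$ as codewords, with the disjoint decoding sets $A_{\omega_j}\setminus B_j$. Data processing gives

$$\rho\ge D(W^{\omega_j}\|q^{\omega_j})\ge T\,W^{\omega_j}(B_j)-\log2.$$

The probability $W^{\omega}(A_\omega^c)$ does not depend on $\omega$. By (3), (4), Lemma 1 with $\chi=L^2$, and Markov's inequality, it is at most $W_{x^n}\{S\le\gamma+T\}+(\rho+K\log n)/T$. □

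The sum $S$ has mean $nI(P,W)$ and variance at most $Kn$. By Chebyshev's inequality, there is consequently a code with maximal error at most $\epsilon/2$ on all channels in the family with $I(P,W)\ge J$, and with

$$\log M\ge nJ-K(\sqrt n+\rho).\tag{5}$$

One case of (5) will be used twice. Let $\mathcal F$ have densities in $[1/L,L]$, with $R_1>0$. Take $k\le n$ abstract inputs, called *labels*, and repeat each $\lfloor n/k\rfloor$ times, leaving fewer than $k$ positions unused. Let $q$ be the product, over the labels, of the minimax source codes for $\mathcal F$. For $J\le C$ we obtain a *label code* with

$$\log M\ge nJ-K\big(\sqrt n+kR_{\lfloor n/k\rfloor}\big).\tag{6}$$

Its maximal error is at most $\epsilon/2$ on every channel from the labels into $\mathcal F$ with mutual information at least $J$.

To use this code on $W$, replace label $j$ by an input $\xi_j$. We call $\xi=(\xi_1,\dots,\xi_k)$ a *constellation*, and write $P_\xi$ for its empirical law. The error guarantee holds whenever $I(P_\xi,W)\ge J$. The decoder need not know $\xi$, so different messages may use different constellations.

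For lower bounds we use a form of the Verdú–Han converse [20]. Let $W$ be a random channel in the family, and let $\sigma$ be a random variable defined jointly with it. Fix a density $r$ on output words. When $x^n$ is sent, put

$$\Lambda=\log\frac{p^\sigma(Y^n)}{r(Y^n)},\qquad p^\sigma=E[W_{x^n}\mid\sigma].$$

*Lemma 3:* Let $\eta>0$. Suppose that $\Pr\{I(W)<C\}\le\eta$, and that $\Pr\{\Lambda\le\gamma\}\ge\epsilon+2\eta$ for every $x^n$. Then $\Delta_n\ge nC-\gamma-\log(1/\eta)$. The same bound holds for $\Delta_n^*$ even if the law of $W$ depends on $x^n$, provided $r$ does not.

*Proof:* A message with decoding set $A$ is decoded correctly with probability at most $1-\epsilon-2\eta+e^\gamma r(A)$. The average of $r(A)$ over the $M$ messages is at most $1/M$, while the average success probability is at least $1-\epsilon-\eta$. Hence $M\le e^\gamma/\eta$. For maximal error, apply the argument to a single message with $r(A)\le1/M$. □

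Finally, let $\sigma_j$ be independent and uniform on $[-1,1]$, and let $|\mathbf n|$ be the Euclidean norm of $\mathbf n=(n_j)$. By Ball's cube slicing theorem [3], the symmetric variable $\sum n_j\sigma_j$ has density at most $1/|\mathbf n|$. Thus

$$\Pr\Big\{\sum n_j\sigma_j\le-\eta|\mathbf n|\Big\}\ge\tfrac12-\eta.\tag{7}$$

This is trivially true when $\mathbf n=0$.

## IV. Convex Classes of Output Densities: The Loss in Terms of Redundancy

Let $\mathcal F$ be a convex class of densities with values in $[1/L,L]$, and let $0<C<R_1$. The family consists of all channels with $N$ inputs and with every $W_x\in\mathcal F$, where $n^{2/3}\le N\le e^{\sqrt n}$. Put

$$\Psi_n=\min_{1\le m\le n}\{\sqrt{nm}+nR_m/m\}.$$

Clearly $\Psi_n\le Kn$. The expression in braces is at least $R_1n^{5/6}$ for $m\le n^{1/6}$, and is always at least $(n^2R_m)^{1/3}$. Therefore $\Psi_n/n^{2/3}\to\infty$.

Both bounds use the following observation. Let $F_1,\dots,F_k$ be pairwise independent, with law $\pi$ and mean $\bar f$. By (2), the channel $j\mapsto F_j$ has mutual information

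$$\frac1k\sum_jD(F_j\|\bar f)-D\Big(\frac1k\sum_jF_j\,\Big\|\,\bar f\Big).\tag{8}$$

The first term has mean $I_1(\pi)$ and variance at most $K/k$. The second has mean at most $E\chi^2(F_1\|\bar f)/k$. So the mean absolute difference between (8) and $I_1(\pi)$ is at most $K/\sqrt k$.

*The upper bound.* Given $m$, take $k=\lceil n/m\rceil$. Identify the inputs with $\mathbb Z_N$, and the labels with distinct subsets $E$ of $\{1,\dots,\lceil\log_2k\rceil\}$. For independent uniform $a_i\in\mathbb Z_N$, the inputs $\xi_E=a_0+\sum_{i\in E}a_i$ are uniform and pairwise independent. This gives a list of $N'$ equally likely constellations, with $\log N'\le K\sqrt n\log n=o(\Psi_n)$.

By (8), if $I(W)\ge C$, then all but a fraction $\epsilon/2$ of the list satisfy $I(P_\xi,W)\ge J:=C-K/\sqrt k$. The label code (6) for this $J$ has

$$\log M\ge nC-K(\sqrt{nm}+nR_m/m).$$

If $M\ge N'$, discard at most half of the messages so that $N'$ divides their number, and use each constellation equally often. The average error is then at most $\epsilon$. If $M<N'$, the code with one message loses at most a further $\log N'$. In either case, minimizing over $m$ gives $\Delta_n\le K\Psi_n$.

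*The prior.* Fix $m\le n$ and put $\eta=(1/2-\epsilon)/7$. We construct a prior under which the output densities are hard to learn and also vary in quality.

Some finite subset of $\mathcal F$ has capacity $C'>C$. Suppose its capacity-achieving prior has weights $p_i>0$ at $f_i$, and let $f_0=\sum p_if_i$. Then $D(f_i\|f_0)=C'$ for all $i$. For $0<J<C'$, choose $\lambda_i\in(0,1)$ such that

$$D\big(f_0+\lambda_i(f_i-f_0)\,\|\,f_0\big)=J.$$

Let $\nu_J$ give these densities weights proportional to $p_i/\lambda_i$. It is a prior on $\mathcal F$ with mean $f_0$, under which $D(F\|f_0)=J$ surely.

Fix $c_0>0$ with $[C-2c_0,C+2c_0]\subset(0,C')$. Choose a finite prior $\pi^*$ with $I_m(\pi^*)\ge R_m/2$. For $|J-C|\le c_0$ and small $\theta>0$, generate $F$ as follows. Draw $\sigma$ uniformly from $[-1,1]$. With probability $1-\theta$ draw $F$ from $\nu_{J+c_0\sigma}$, and with probability $\theta$ draw it from $\pi^*$. Call the resulting law $\pi$.

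The mean $\bar f$ of $\pi$ does not depend on $J$, and $|\log(\bar f/f_0)|\le K\theta$. Consequently

$$D(F\|\bar f)=J+c_0\sigma+\zeta,\qquad E|\zeta|+E\zeta^2\le K\theta,$$

with $K$ independent of $\theta$ and $m$. Fix $\theta$ so small that $E|\zeta|\le c_0/2$ and $E\zeta^2\le c_0^2\eta^3/4$.

The function $J\mapsto I_1(\pi)$ is continuous. For any fixed $K_1$ and large $n$, we can therefore choose $J$ so that $I_1(\pi)=C+K_1n^{-1/3}$. Draw the $N$ densities $W_x$ independently from $\pi$, with associated variables $\sigma_x,\zeta_x$. By (8), $\Pr\{I(W)<C\}\le\eta$ if $K_1$ is large enough.

*The lower bound.* We apply Lemma 3 without conditioning, taking $r=\bar f^{\,n}$. Suppose the letter $x$ occurs $n_x$ times in the input word. Let $\imath_x$ be the logarithm of $W_x^{n_x}/E_\pi F^{n_x}$, evaluated at the outputs in those positions. Independence of the $W_x$ gives

$$\Lambda=\sum_{i=1}^n\log\frac{W_{x_i}(Y_i)}{\bar f(Y_i)}-\sum_x\imath_x.\tag{9}$$

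Given the channel, the first sum has variance at most $Kn$ and mean

$$nI_1(\pi)+c_0\sum n_x\sigma_x+\sum n_x(\zeta_x-E\zeta).$$

Use (7) and two applications of Chebyshev's inequality. With probability at least $1/2-3\eta$, the first sum in (9) is at most

$$nC+Kn^{2/3}-c_0\eta|\mathbf n|/2.$$

The $\imath_x$ are independent, and satisfy

$$E\imath_x=I_{n_x}(\pi),\qquad Ee^{-\imath_x}=1,\qquad |\imath_x|\le2n_x\log L.$$

Call $x$ *light* if $n_x\le m$. Let $n'$ be the number of positions occupied by light letters, and let $G$ be the sum of their $\imath_x$. By (1) and concavity in the prior,

$$EG\ge\theta n'R_m/(2m).$$

The inequality $y^2\le(2+y_+)(y-1+e^{-y})$ gives $E\imath_x^2\le Km\,E\imath_x$ for light $x$. Hence $\operatorname{Var}G\le Km\,EG$, and $G\ge EG/2-Km$ with probability at least $1-\eta$. By Markov's inequality, the remaining $\imath_x$ sum to at least $\log\eta$ with probability at least $1-\eta$.

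We also have $|\mathbf n|^2\ge m(n-n')$, and one of $n'$ and $n-n'$ is at least $n/2$. So, with probability at least $1/2-5\eta=\epsilon+2\eta$,

$$\Lambda\le nC+K(n^{2/3}+m)-c\min\{\sqrt{nm},\,nR_m/m\}.$$

The constants do not depend on $m$ or on the input word.

Take $m=\lceil\beta^2\Psi_n^2/n\rceil$, where $\beta\le1/4$ is a small constant. Then $m\le K\beta^2\Psi_n\le n$ and $\beta\Psi_n\le\sqrt{nm}\le\Psi_n/2$. The definition of $\Psi_n$ forces $nR_m/m\ge\Psi_n/2$. Lemma 3 now gives $\Delta_n\ge(c\beta-K\beta^2-o(1))\Psi_n$. For small $\beta$ this matches the upper bound.

***Theorem 1:*** *Let $\mathcal F$ be a convex class of densities with values in $[1/L,L]$. Let $0<C<R_1$ and $0<\epsilon<1/2$. For the family of all channels from $N$ inputs into $\mathcal F$, uniformly in $n^{2/3}\le N\le e^{\sqrt n}$,*

$$\Delta_n\asymp\min_{1\le m\le n}\Big\{\sqrt{nm}+\frac nmR_m\Big\}.$$

To read this in terms of blocklength, let $m(\delta)$ be the least $m$ with $R_m\le\delta m$, for $0<\delta\le1$. Then $\Psi_n\le\delta n$ implies $n\ge m(\delta)/\delta^2$, and the latter implies $\Psi_n\le2\delta n$. This is the product rule of the Introduction.

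***Corollary:*** *Under the assumptions of Theorem 1, $\Delta_n=o(n)$ if and only if $R_m=o(m)$. If $\mathcal F$ is a Hölder ball of smoothness $t$ in dimension $b$, bounded away from zero, then $\Delta_n\asymp n^{(4t+b)/(6t+b)}$.*

## V. Finite Output Alphabets: The Exact Constant

Now take all channels with $N$ inputs and $d+1$ outputs, where $d\ge1$ is fixed and $N$ is as before. Let $0<C<\log(d+1)$.

For a random probability vector $F$ with law $\pi$ and mean $\bar f$, let $\imath=\log(F(Y)/\bar f(Y))$, where $Y$ is drawn from $F$. Since $F(y)^2\le F(y)$,

$$Ee^{D(F\|\bar f)}\le Ee^{\imath}=1+E\chi^2(F\|\bar f)\le d+1,\qquad Ee^{-\imath}\le1.\tag{10}$$

These moment bounds replace the bounds on the densities.

The mean and variance of $D(F\|\bar f)$ are continuous in $\pi$ under weak convergence. Indeed, (10) gives uniform integrability, and a term $F(y)\log(1/\bar f(y))$ has mean tending to zero when $\bar f(y)\to0$. We may therefore define

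$$V=\max\{\operatorname{Var}_\pi D(F\|\bar f):I_1(\pi)=C\}.\tag{11}$$

Mixing the uniform prior on the vertices of the simplex with a point mass at its center shows that $V>0$. Put

$$\Gamma_n=(n^2\log n)^{1/3},\qquad B=\big(\tfrac98\,d\,V z_\epsilon^2\big)^{1/3}.$$

Elementary calculus gives

$$B=\min\{t+z_\epsilon s:\ s,t>0,\ ts^2\ge dV/6\}.\tag{12}$$

*The upper bound.* Take $k\asymp(n/\log n)^{2/3}$ labels, each repeated $m=\lfloor n/k\rfloor$ times. Let $q$ be the product of their Krichevsky–Trofimov mixtures. Each mixture has pointwise regret at most $\frac d2\log m+K$ [16]. The total regret is thus at most $\frac d6k\log n+o(\Gamma_n)$.

Draw the constellation i.i.d. from $U$. By (3), (8), (10) and Lemma 1, uniformly in $W$,

$$\log\frac q{\bar q}\ge\frac nk\sum_jD(W_{\xi_j}\|UW)-\frac d6k\log n-o_P(\Gamma_n).$$

Fix $z>z_\epsilon$, and set $\gamma=nC-zn\sqrt{V/k}-\frac d6k\log n$. We claim that

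$$\limsup_n\ \sup_{I(W)\ge C}\Pr\{\log(q/\bar q)\le\gamma\}\le\Phi(-z).\tag{13}$$

It suffices to consider sequences of channels along which the mean and variance of $D(W_{\xi_1}\|UW)$ converge. If the limiting mean exceeds $C$, use Chebyshev's inequality. If it equals $C$, the limiting variance is at most $V$ by compactness, and the central limit theorem applies by (10).

Take $M=\lfloor e^\gamma/n\rfloor$ messages. Give message $j$ an independent uniform permutation $\omega_j$ and an independent constellation. Decode to the first $j$ with $Y^n\in A_{\omega_j}$.

Fix $W$, and condition on the choices made for earlier messages. The output for message $j$, averaged over its own choices, is exchangeable. An exchangeable law gives every $A_\omega$ the same probability, which is at most $e^{-\gamma}$. So the conditional mean of the $j$th error probability is at most $\Phi(-z)+o(1)$.

By Azuma's inequality, the average error exceeds this bound by $1/n$ with probability at most $\exp(-M/(2n^2))$. The channels with $I(W)\ge C$ have a net of size $(Kn^2)^{dN}$ that approximates every row within $n^{-2}$ in total variation. Since $M$ is exponential in $n$, a union bound gives one code with error at most $\Phi(-z)+o(1)<\epsilon$ on all of them. Optimizing $k$ by (12) and letting $z\downarrow z_\epsilon$ yields $\limsup\Delta_n/\Gamma_n\le B$.

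*The lower bound.* A codeword could repeat a few letters very often, so as to make the fluctuation in (9) non-Gaussian. The next lemma shows that this does not help when $\epsilon$ is small.

*Lemma 4:* For each $K_0$ there are $c_1,p_0,z_0>0$ with the following property. If $EZ=0$, $EZ^2=s^2$ and $EZ^4\le K_0s^4$, then

$$\Pr\{Z\ge c_1s\}\ge p_0,\qquad E\Phi(Z-z)\ge\Phi(-z)\quad\text{for all }z\ge z_0.$$

*Proof:* Hölder's inequality gives $EZ_+=E|Z|/2\ge s/(2\sqrt{K_0})$. The Paley–Zygmund inequality then gives the first claim.

If $s\ge1$, then $E\Phi(Z-z)\ge p_0\Phi(c_1-z)\ge\Phi(-z)$ for large $z$. For $s\le1$ and $z\ge2$, we use

$$\Phi(y-z)\ge\Phi(-z)+\Phi'(z)\big(y+\tfrac z2y_+^2-\tfrac4zy^4\big).$$

For $y\le0$ this follows from convexity. For $0\le y\le z-1$, the second derivative of the left side is at least $z\Phi'(z)$. For $y>z-1$, the expression in parentheses is nonpositive. Its expectation at $y=Z$ is at least $s^2(zp_0c_1^2/2-4K_0/z)$, which is nonnegative for large $z$. □

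Let $F_0$ attain (11), and let $F_1$ be independent of it and uniform on the simplex. Put $F'=(1-\theta)F_0+\theta F_1$, where $\theta=1/\log n$. The first $d$ coordinates of $F'$ have differential entropy at least $d\log\theta-K$. From $l$ observations, each coordinate can be estimated with mean squared error at most $1/l$. The Gaussian maximum entropy bound gives

$$I(F';Y^l)\ge\tfrac d2\log l-d\log\log n-K.$$

By continuity, $I(F';Y_1)\to C$. We can lower this information by mixing the law of $F'$ with a point mass at its mean, or raise it by mixing with the uniform prior on the vertices. A mixing weight tending to zero therefore gives a prior $\pi$ with

$$I_1(\pi)=C+n^{-1/3}(\log n)^{1/4},\qquad \operatorname{Var}_\pi D(F\|\bar f)\to V.$$

For $l=\lfloor n^{1/3}\rfloor$, concavity in the prior gives $I_l(\pi)\ge(d/6-o(1))\log n$.

Draw the $W_x$ independently from $\pi$. By (8) and (10), $\Pr\{I(W)<C\}\to0$. In (9), $Ee^{-\imath_x}\le1$, and $Ee^{\imath_x}\le(n+1)^d$ by (10) applied to the type of the sample. Hence $\operatorname{Var}\sum\imath_x\le Kn\log^2n$. Uniformly in the input word,

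$$\frac{\Lambda-nC}{\Gamma_n}=Z_n-t_n+o_P(1),$$

where

$$Z_n=\frac1{\Gamma_n}\sum_xn_x\big(D(W_x\|\bar f)-I_1(\pi)\big),\qquad t_n=\frac1{\Gamma_n}\sum_xI_{n_x}(\pi).$$

By (10), all linear combinations of the centered divergences satisfy the hypothesis of Lemma 4, with $K_0$ depending only on $d$ and $C$. Assume $\epsilon<\epsilon_0:=\min\{p_0,\Phi(-z_0)\}$.

By Lemma 3, it remains to show that

$$\liminf\Pr\{Z_n-t_n\le-B'\}>\epsilon$$

for every $B'<B$ and every sequence of input words. We may pass to subsequences. If $t_n\to\infty$ or $|\mathbf n|/\Gamma_n\to\infty$, the first claim of Lemma 4, applied to $-Z_n$, gives the lower limit $p_0$.

Suppose instead that $t_n\to t<\infty$ and $|\mathbf n|=O(\Gamma_n)$. By (1), letters with $n_x<l$ occupy at most $lt_n\Gamma_n/I_l(\pi)=o(n)$ positions. Letters with $n_x>\sqrt n$ occupy at most $|\mathbf n|^2/\sqrt n=o(n)$ positions. There are at most $t_n\Gamma_n/I_l(\pi)$ other letters. The Cauchy–Schwarz inequality gives

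$$t_n\Gamma_n\sum_{n_x\le\sqrt n}n_x^2\ge(1-o(1))\,n^2I_l(\pi).$$

Write $Z_n=Z_n'+Z_n''$, where $Z_n'$ collects the letters with $n_x\le\sqrt n$. Along a further subsequence, $Z_n'$ converges in law to $N(0,s^2)$, with $ts^2\ge dV/6$. By (12), $(t-B')/s>-z_\epsilon$. Choose $z\in[z_0,z_\epsilon)$ with $(t-B')/s\ge-z$. Independence and Lemma 4 give

$$\Pr\{Z_n\le t_n-B'\}\ge E\Phi(-z-Z_n''/s)-o(1)\ge\Phi(-z)-o(1).$$

Since $\Phi(-z)>\epsilon$, we have proved the following.

***Theorem 2:*** *Fix $d\ge1$ and $0<C<\log(d+1)$, and define $V$ by (11). There is $\epsilon_0>0$ such that, for $0<\epsilon<\epsilon_0$ and the family of all channels with $d+1$ outputs and $N$ inputs, where $n^{2/3}\le N\le e^{\sqrt n}$,*

$$\log M_n=nC-(1+o(1))\Big(\tfrac98\,d\,Vz_\epsilon^2\,n^2\log n\Big)^{1/3}.$$

*The inequality "$\ge$" holds for every $0<\epsilon<1/2$.*

## VI. Smooth Channel Classes: A Hypercube Proof

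Let the inputs and outputs be the unit tori of dimensions $a,b\ge1$. For $s>0$, let $\|g\|_s$ be the maximum of the sup norms of the derivatives of orders $0,\dots,\lceil s\rceil-1$ and of the Hölder constants, with exponent $s-\lceil s\rceil+1$, of the highest of these. Let $\mathcal H(s,t,L)$ consist of the channels $W(x,y)=W_x(y)$ such that, for all $x$ and $y$,

$$W(x,y)\ge1/L,\qquad\|W(\cdot,y)\|_s\le L,\qquad\|W(x,\cdot)\|_t\le L.$$

We assume that the radius is large enough in the following sense.

**(A)** There is a $C^\infty$ density $f$ on the circle, with $\int f\log f=C>0$, such that the channel $f(y_1-x_1)$ belongs to $\mathcal H(s,t,L')$ for some $L'<L$.

This holds for every $C$ when $L$ is large, and for every $L>1$ when $C$ is small. Put

$$u=\frac a{2s},\qquad v=\frac b{2t},\qquad w=\min\Big\{u,\frac{2u}{1+u}\Big\}.$$

*Codes from a grid.* We use Jackson's theorem: uniformly bounded convolution operators approximate $g$ within $Kr^{-s}\|g\|_s$ by trigonometric polynomials of degree less than $r$.

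Applying it in $x$ and in $y$ approximates the class within $K2^{-j}$ by nested spaces of dimension $O(2^{2j(u+v)})$. For $j\le i$, cover the $j$th successive differences at precision $2^{j-2i}$. The logarithm of the number of choices is at most $K\sum_{j\le i}2^{2j(u+v)}(1+i-j)$. Thus the sup norm entropy of the class at radius $r$ is at most $Kr^{-2(u+v)}$. As in [21], the uniform mixture over a net gives, for every input word,

$$\rho\le K\inf_r\{r^{-2(u+v)}+nr^2\}\le Kn^{1-1/(1+u+v)}.$$

A regular grid of $r^a$ points integrates trigonometric polynomials of degree less than $r$ exactly. By the Hilbert–Waring theorem, $n$ is a sum of boundedly many $a$th powers. Concatenating the corresponding grids gives a word whose empirical law satisfies

$$\Big|\int g\,d(P-U)\Big|\le K(n^{-1}+n^{-s/a})\|g\|_s.\tag{14}$$

The function $h(x)=\int W\log W\,dy$ has $\|h\|_s\le K$. For every $P$, (2) gives

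$$|I(P,W)-I(W)|\le\Big|\int h\,d(P-U)\Big|+K\int\Big|\int W(\cdot,y)\,d(P-U)\Big|\,dy.\tag{15}$$

It follows from (5) that

$$\Delta_n^*\le K\big(\sqrt n+n^{1-1/(2u)}+n^{1-1/(1+u+v)}\big).\tag{16}$$

*Codes from random constellations.* Suppose $u>1$. We need a random constellation that attains Bakhvalov's rate [2] with equal weights:

$$E\Big(\int g\,d(P_\xi-U)\Big)^2\le Kk^{-1-2s/a}\|g\|_s^2.\tag{17}$$

If $s\le1$, let $k$ be an $a$th power, and draw one independent uniform point from each of $k$ equal cubes.

If $s>1$, let $k$ be prime, and put $\xi_j=\xi_0+j\zeta/k$. Here $\xi_0$ is uniform on the torus and $\zeta$ is independent and uniform on $\mathbb Z_k^a$. Given $\zeta$, the mean squared error is the sum of $|\hat g(\nu)|^2$ over the nonzero $\nu\in\mathbb Z^a$ with $\nu\cdot\zeta\equiv0\pmod k$. Each $\nu\notin k\mathbb Z^a$ satisfies this congruence with probability $1/k$. For small $c$, with probability at least $1/2$, no nonzero $\nu$ with $|\nu|\le ck^{1/a}$ satisfies it. Condition on that event. Jackson's theorem then bounds the mean squared error by $K(k^{-1-2s/a}+k^{-2s})\|g\|_s^2$. This proves (17), because $2s>2>1+2s/a$.

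Take $\delta=n^{-1/(1+v+w)}$ and $k\asymp\delta^{-w}$. By (15) and (17), each $W$ with $I(W)\ge C$ has $I(P_\xi,W)\ge C-K\delta$ with probability at least $1-\epsilon/4$. Also $kR_{\lfloor n/k\rfloor}\le Kn\delta$ for the class of output densities.

Use the label code (6), and give each of its exponentially many messages an independent constellation. Apply Hoeffding's inequality on a sup norm $1/n$-net of the channels; the logarithm of its size is polynomial in $n$. Since $I(P,W)$ is Lipschitz in $W$, some assignment has $I(P_\xi,W)\ge C-K\delta$ for all but a fraction $\epsilon/2$ of the messages, on every channel with $I(W)\ge C$. Hence

$$\Delta_n\le Kn^{1-1/(1+v+w)}\qquad(u>1).\tag{18}$$

*The hypercube.* We return to general $u$. In Lemma 3 we take $r=1$ and $\eta=(1/2-\epsilon)/7$. The single channel in (A), together with the central limit theorem, already gives $\Delta_n\ge c\sqrt n$.

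For $J$ near $C$, define $f_J=1+\lambda(J)(f-1)$ by $\int f_J\log f_J=J$ and $\lambda(C)=1$. The function $\lambda$ is smooth, because $\int(f-1)\log f>0$. For a function $J(x)$, write $W^J(x,y)=f_{J(x)}(y_1-x_1)$.

Choose smooth functions $g$ and $\psi$, compactly supported in the open unit cubes of dimensions $a$ and $b$, with $\int g=0$ and $\int g^2=\int\psi^2=1$. Let $\psi$ be orthogonal to all polynomials of degree at most $t$. Divide the input torus into $k$ equal cubes and the output torus into $l$ equal cubes. Let $g_j$ and $\psi_i$ be the copies of $g$ and $\psi$ on these cubes, with unchanged heights. Set

$$\delta=n^{-1/(1+v+w)},\quad k\asymp\delta^{-w},\quad l\asymp\delta^{-v},\quad\kappa^2=\theta\delta,\quad\alpha=\beta\kappa^2\sqrt k.$$

Note that $kl\asymp n\delta$. The small constants $\beta$ and $\theta$ will be chosen in that order, and $K$ below depends on neither.

Let the $\sigma_j$ be uniform on $[-1,1]$ and the $\tau_{ji}$ be uniform signs, all independent. Define

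$$J(x)=C-\frac{\kappa^2}{8L}+\alpha\sum_j\sigma_jg_j(x)^2,$$

$$W=W^J+\phi,\qquad\phi(x,y)=\kappa\sum_{j,i}\tau_{ji}g_j(x)\psi_i(y).$$

The perturbation $\phi$ is a hypercube as in [22], and it penalizes codewords that are spread out. The variables $\sigma_j$ penalize those that are concentrated. Each of $\kappa k^{s/a}$, $\kappa l^{t/b}$ and $\alpha k^{s/a}$ is at most $K\sqrt\theta$. By (A), $W\in\mathcal H(s,t,L)$ for small $\theta$.

We first check the constraint on $I(W)$. The vanishing moments of $\psi$ and Taylor's theorem give $\int\phi\log W^J\,dy=o(\delta)$ uniformly. Therefore

$$D(W_x\|1)=J(x)+D(W_x\|W_x^J)+o(\delta),$$

where

$$\frac1{2L}\int\phi^2dy\le D(W_x\|W_x^J)\le L\int\phi^2dy.$$

Since $\int g=0$,

$$UW(y)-1=\int\lambda(J(x))\big(f(y_1-x_1)-1\big)\,dx.$$

By independence across cubes, this has variance at most $K\alpha^2/k=O(\delta^2)$. Its mean is smaller than every power of $1/k$, because $E\lambda(J(x))$ has period $k^{-1/a}$ in $x_1$, while $f-1$ is smooth with integral zero. Hence $ED(UW\|1)=o(\delta)$. By (2),

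$$I(W)\ge C+\frac{3\kappa^2}{8L}+\frac\alpha k\sum_j\sigma_j-o_P(\delta).$$

The random sum has standard deviation at most $\beta\kappa^2$. Fix $\beta$ so small that $\Pr\{I(W)<C\}\le\eta$ for large $n$.

Next fix an input word. Put $n_j=\sum_{e=1}^ng_j(x_e)^2$ and $A=\sqrt k\,|\mathbf n|/n$. In Lemma 3 we condition on $\sigma=(\sigma_j)$. Convexity gives $D(p^\sigma\|W^J_{x^n})\le Kn\kappa^2$.

A second bound comes from Ingster's second moment method [13]. Put

$$a_{ji}=\kappa^2\sum_eg_j(x_e)^2\int\psi_i^2/W^J_{x_e}\le L\kappa^2n_j/l.$$

With $\tau'$ an independent copy of $\tau$,

$$D(p^\sigma\|W^J_{x^n})\le\log\int\frac{(p^\sigma)^2}{W^J_{x^n}}\le\log E\exp\sum_{j,i}\tau_{ji}\tau'_{ji}a_{ji}\le\frac12\sum_{j,i}a_{ji}^2\le K\theta A^2n\kappa^2.$$

The smaller of the two bounds is at most $K\sqrt\theta\,An\kappa^2$.

Write $\Lambda=\log W^J_{x^n}+\log(p^\sigma/W^J_{x^n})$. Given the channel, the first term has mean $\sum_eJ(x_e)+o(n\delta)$ and variance at most $Kn$. The second is controlled by (4) and Markov's inequality. With probability at least $1-2\eta$,

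$$\Lambda\le nC+K\sqrt n+\alpha\sum_jn_j\sigma_j-n\kappa^2\Big(\frac1{8L}-K\sqrt\theta\,A-o(1)\Big).\tag{19}$$

By (7), $\alpha\sum n_j\sigma_j\le-\eta\beta An\kappa^2$ with probability at least $1/2-\eta$. Choose $\theta$ so that $K\sqrt\theta\le\eta\beta$. The terms involving $A$ then have a nonpositive sum, whatever the input word. Lemma 3 gives $\Delta_n\ge cn\delta-K\sqrt n$. Combined with $\Delta_n\ge c\sqrt n$, this yields

$$\Delta_n\ge c\big(\sqrt n+n^{1-1/(1+v+w)}\big).\tag{20}$$

*Maximal error.* Here the channel may depend on the input word. We use two variants of the construction.

First replace $w$ by $u$ and set $\alpha=0$. Keep $\phi$ only on the input cubes containing at most $2n/k$ entries of the word. At least half of the cubes qualify. Then $UW=1$, and

$$I(W)\ge C-\frac{\kappa^2}{8L}+\frac{\kappa^2}{4L}-o(\delta)\ge C.$$

Inequality (19) holds with $A\le K$. For small $\theta$ it gives $\Delta_n^*\ge cn^{1-1/(1+u+v)}-K\sqrt n$.

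Second, take $2n\le k\le Kn$ input cubes, so that at least half contain no entry of the word. With $\alpha=\theta k^{-s/a}$, use the channel $W^J$ given by

$$J=C-\frac\alpha4+\alpha\sum_{j\text{ empty}}g_j^2.$$

It lies in the class for small $\theta$, and $I(W^J)\ge C+\alpha/4-K\alpha^2\ge C$. On the given word, $\Lambda$ has mean $nC-n\alpha/4$ and variance at most $Kn$. Thus $\Delta_n^*\ge cn^{1-1/(2u)}-K\sqrt n$. Together with $\Delta_n^*\ge c\sqrt n$, these two bounds match (16).

*Additive noise.* Finally let $a=b$ and $s=t$, and keep only the channels of the form $W(x,y)=p(y-x)$. A minimax source code for the noise gives $\rho\le Kn^{v/(1+v)}$. By (14), $\|PW-1\|_\infty\le K(n^{-1}+n^{-t/b})$. Hence $S=\sum_i\log p(Y_i-x_i)+O_P(n^{v/(1+v)})$ uniformly in $p$, and Lemma 2 gives $\Delta_n^*\le K(\sqrt n+n^{v/(1+v)})$.

For the converse, take $\alpha=0$, $k=1$, $\delta=n^{-1/(1+v)}$ and $\phi=\kappa\sum_i\tau_i\psi_i(y-x)$. Then $UW=1$, $I(W)\ge C$, and (19) holds with $A=1$. This gives the matching order.

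If $v<1$, take $\rho\ll T\ll\sqrt n$ in Lemma 2. Let $V_{\rm add}$ be the largest value of $\operatorname{Var}_p\log p$ among the noise densities in the class with $\int p\log p=C$. The class is compact in the sup norm, so the argument for (13) gives $\Delta_n^*\le(1+o(1))z_\epsilon\sqrt{nV_{\rm add}}$. Lemma 3 for a maximizing $p$, with $\eta$ arbitrarily small, gives the reverse inequality for $\Delta_n$.

Collecting these bounds with (16), (18) and (20), we obtain the last theorem.

***Theorem 3:*** *Assume (A), let $0<\epsilon<1/2$, and put $u=a/(2s)$ and $v=b/(2t)$. For the family $\mathcal H(s,t,L)$,*

$$\Delta_n\asymp n^{1-1/\mu},\qquad\mu=\max\Big\{2,\ 1+v+\min\Big(u,\frac{2u}{1+u}\Big)\Big\},$$

$$\Delta_n^*\asymp n^{1-1/\mu^*},\qquad\mu^*=\max\{2,\ 1+u+v,\ 2u\}.$$

*When $a=b$ and $s=t$, both losses for the subfamily of additive noise channels have order $\sqrt n+n^{b/(2t+b)}$. If also $t>b/2$, both are asymptotic to $z_\epsilon\sqrt{nV_{\rm add}}$.*

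Equal smoothness in the two variables allows a direct comparison with the rate $n^{d/(2s+d)}$ discussed in [22].

***Corollary:*** *Under the assumptions of Theorem 3, let $s=t$ and $d=a+b$. For the family $\mathcal H(s,s,L)$, the loss $\Delta_n$ has order $\sqrt n$ if $s\ge d/2$, and order $n^{d/(2s+d)}$ if $a/2\le s\le d/2$. If $s<a/2$, it is smaller than both $n^{d/(2s+d)}$ and $\Delta_n^*$ by a power of $n$.*

*Remarks:*

1) For a fixed input alphabet, (6) with $k=N$ gives $\Delta_n\le K(\sqrt n+R_n)$. The product rule therefore requires a large input alphabet. The restriction $N\le e^{\sqrt n}$ was used only to remove the randomness from the codes, a step in the spirit of Ahlswede's elimination technique [1].

2) The usual channel dispersion is the mean of the conditional variance of the information density, given the input. The constant $V$ in Theorem 2 is the largest variance of its conditional mean. For a known channel at a capacity-achieving input this second quantity vanishes, while here it determines the leading term of the loss.

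3) On a known channel, discarding the worst messages converts small average error into small maximal error. Theorem 3 shows that this fails for $s<a/2$. In the codes built from random constellations, the bad messages differ from one channel to another.

4) We have not determined the constant in Theorem 2 for $\epsilon_0\le\epsilon<1/2$. Feedback, and nonparametric classes whose densities may vanish, are also outside the present results.
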